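# Small, Slow Label Shift Can Rewrite the Features of an Online Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Online label shift methods can be combined with self-supervised updates of the feature extractor. Regret is then measured against a model that uses the updated features, so the guarantee is only as good as those features. We show that, in an overparameterized network, label shift alone can control them. For almost every sufficiently wide self-supervised head, an arbitrarily small and slow loop in the proportions of three classes can move the features in every direction that the head does not see. Under global regularity bounds, a single label sequence, fixed without knowledge of the network or the data, almost surely brings the features arbitrarily close to every self-supervised optimum. The average test loss can then rise from nearly zero to nearly the chance level $\log K$, however the last layer is retrained. In a two-layer network with a linear head, five classes can write almost any matrix into the first layer. The drift is governed by the area that the class proportions sweep out, and a trust region removes it.

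## 1 Introduction

A deployed classifier rarely sees the class proportions it was trained on, and those proportions keep moving. Online label shift (OLS) adaptation handles this without test labels, by tracking the proportions and adjusting the output of a pretrained model [2, 3, 4]. Wu et al. [1] observed that the same unlabeled stream can also train the feature extractor. Their algorithm, OLS-OFU, combines an OLS method with self-supervised learning (SSL) steps and a retraining of the last layer. It gives large empirical gains.

Its guarantee leaves the central question open. The comparator in the regret bound is built on the algorithm's own updated features. That these improve on the pretrained features is a hypothesis, Equation 7 of [1], which is checked by experiment. One would hope at least for a safety statement: if the shift is small and slow, the step sizes are well chosen, and the SSL loss stays at its minimum, then the features should not get much worse.

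This statement is false. When the class proportions change, the optimal SSL predictions change slightly, and gradient descent follows them by the shortest move in weight space. Suppose three diseases peak in different seasons, so that their proportions travel around a loop each year. After a year the SSL predictions are back where they began. The weights are not, because a sequence of shortest moves need not close up. The SSL loss cannot see the gap, so nothing corrects it.

We determine how far these gaps can add up. Two scalar degrees of freedom in the label marginal control all the feature coordinates that the SSL head leaves free, on all inputs at once (Theorem 1). One fixed label sequence exploits this for a whole class of networks and makes OLS-OFU fail (Theorem 2 and Corollary 1). Linear heads are also vulnerable (Theorem 3). Finally, we identify the quantity that controls the drift and a repair (Theorem 4 and Proposition 2). No example is ever altered, selected or reordered: every batch is sampled independently from the true class-conditionals.

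## 2 Problem Setting & Related Work

Norms are Euclidean, $\partial H$ is the Jacobian of a map $H$, and $J^+=J^\top(JJ^\top)^{-1}$. Constants $c,C>0$ depend on the network and the data and may change from line to line.

**Online label shift.** The input space $\mathcal X$ is finite, and there are $K$ classes with fixed conditionals $p_y(x)>0$. Write $p_q=\sum_yq[y]p_y$. The training label marginal $q_0$ has positive entries. The marginal at time $t$ is $q_t$, and $V_T=\sum_{t<T}\|q_{t+1}-q_t\|$. The cross-entropy of a classifier $f$ under marginal $q$ is $\ell(f;q)$. Label shift is a special case of generalized label shift, so our negative results cover that setting too.

**Self-supervised tasks.** An input generates a random *view* $v$, from a set $\mathcal V$ of size $N$, and a *pretext label* $r\in\{0,\dots,k\}$. Their joint law $\pi_q(v,r)$ is linear in $q$, and we assume it is positive. There are two main examples.

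- *Rotation prediction*, the main task in [1]. Here $\mathcal V=\mathcal X$ is a union of four-point orbits of the rotation $R$, $k=3$, and $\pi_q(v,r)=p_q(R^{-r}v)/4$.
- *Masked prediction.* Here $x=(v,r)$ and $\pi_q=p_q$.

A smooth feature extractor with weights $\theta\in\mathbb R^n$ gives the *feature table* $H(\theta)=(h_\theta(v))_v\in(\mathbb R^m)^N$. A smooth SSL head $\phi:\mathbb R^m\to\mathbb R^k$ gives logits relative to label $0$. Put $\Psi(\theta)=(\phi(h_\theta(v)))_v$ and $J=\partial\Psi$. Call $\theta$ *regular* if $J(\theta)$ is onto.

Let $L_q$ be the expected pretext cross-entropy as a function of the logit table. It has a positive definite Hessian and bounded derivatives. Its minimizer is
$$z(q)_{v,r}=\log\frac{\pi_q(v,r)}{\pi_q(v,0)}.$$
In both examples $z(q)=A\log p_q$ for a fixed matrix $A$ with $A\mathbf 1=0$. The SSL-optimal weights and feature tables at the training marginal are
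$$\mathcal M=\{\theta\text{ regular}:\Psi(\theta)=z(q_0)\},\qquad \mathcal F=\prod_v\phi^{-1}\big(z(q_0)_v\big).$$

**Online feature updates.** As in Equation 4 of [1], the head is frozen and the extractor takes stochastic gradient steps:
$$\theta_{t+1}=\theta_t-\eta_tJ(\theta_t)^\top\big(\nabla L_{q_t}(\Psi(\theta_t))+\zeta_t\big).\tag{1}$$
Time counts feature updates. We hold the marginal fixed while a batch of $B_t\ge1$ samples is accumulated. The sampling noise $\zeta_t$ is a bounded martingale difference with conditional variance at most $C/B_t$.

Reweighting and temperature calibration only change the last layer. So every version of OLS-OFU predicts with the softmax of an affine function of $h_{\theta_t}(x)$. We call any such predictor a *linear classifier on the current features*.

**Existing guarantees.** The regret bounds of [2, 3, 4, 5] keep the learned representation fixed. Sun et al. [6] show that a test-time step helps when the SSL gradient is aligned with the supervised one. Zhou et al. [7] obtain guarantees on non-stationary streams. They assume alignment, a locally strongly convex SSL loss, and iterates that stay near the initial weights. Strong convexity fails when the minimizers form a manifold, and we show that the iterates then need not stay near. Long-run collapse has been observed empirically [8] and proved for pseudo-labeling in a Gaussian mixture [9], where wrong pseudo-labels drive it. In our setting the SSL targets are always correct. Appendix A discusses the origins of our techniques.

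## 3 Results

We ask three questions. **Q1:** Which features can label shift produce? **Q2:** Does this need knowledge of the network, or a special head? **Q3:** Which shifts and updates are safe?

### 3.1 Feature Updates Follow a Transport Equation

For a polygonal path $\gamma$ of label marginals, define the *transport* of the weights, within the regular set, by
$$\frac{d\bar\theta}{du}=J(\bar\theta)^+\frac{d}{du}z(\gamma(u)).\tag{2}$$
Write $\mathcal T_\gamma(\theta)$ for its endpoint when started at $\theta$. A *loop of radius $\rho$* is a polygonal path from $q_0$ to $q_0$ that stays at distance less than $\rho$ from $q_0$. Loops map points of $\mathcal M$ to $\mathcal M$, and reversing a loop undoes it.

Let $e_t=\Psi(\theta_t)-z(q_t)$, and measure initial error, noise and speed together by
$$\mathcal E=\|e_0\|^2+\sum_t\Big(\frac{\eta_t^2}{B_t}+\frac{\|q_{t+1}-q_t\|^2}{\eta_t}\Big).$$
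The sum runs over the horizon considered, which may be infinite.

**Proposition 1.** *Let $\gamma$ have length $\Lambda$, and suppose the transport from $\theta_0$ exists. Let $q_t$ move forward along $\gamma$, visiting every vertex and pausing at will, and let $\bar\theta_t$ be the corresponding transported weights. There are $c,C$, depending also on a compact neighborhood of the transported path, with the following property. If $\eta_t\le c$ and $\varepsilon:=Ce^{C\Lambda}\sqrt{\mathcal E/\delta}\le c$, then with probability at least $1-\delta$,*
$$\|\theta_t-\bar\theta_t\|\le\varepsilon\quad\text{and}\quad\|e_t\|\le\varepsilon\qquad\text{for all }t.$$

If $\|q_{t+1}-q_t\|\le a\eta_t$, the speed term of $\mathcal E$ is at most $a\Lambda$. So less noise and a slower shift only make (1) follow (2) more accurately.

### 3.2 Three Classes Control Every Free Feature

Fix orthonormal zero-sum vectors $w_1,w_2\in\mathbb R^K$. They may be supported on just three classes. Let $q(s)=q_0+s_1w_1+s_2w_2$.

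**Assumption 1 (data).** The vectors $z(q_0)_v$ are distinct. For each $v$, the derivatives of $z(q)_v$ at $q_0$ along $w_1$ and $w_2$ are linearly independent.

For rotation prediction, each failure is a nontrivial analytic equation in the $p_y$. So Assumption 1 holds for almost all class-conditionals, including ones with arbitrarily small Bayes error.

**Assumption 2 (head).** The head belongs to a family $\phi_\beta=\phi_0+\sum_j\beta_j\varphi_j$ with finitely many output weights $\beta_j\in\mathbb R^k$. At any $N$ distinct points, its Taylor coefficients of order at most $2n+3$ can be set arbitrarily by choosing $\beta$.

A wide enough layer of random tanh units $\varphi_j$ satisfies this almost surely (Lemma 2).

A *silent path* is a $C^1$ path $\theta(u)$ in $\mathcal M$ along which $\partial H$ is onto and $\dot\theta\in\operatorname{im}\partial H^\top$. In words, the features move in any way that keeps the SSL predictions fixed, and the weights move as little as is needed to follow them.

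**Theorem 1 (Steering).** *Fix any smooth feature extractor, and let Assumptions 1 and 2 hold. For almost every $\beta$, the following is true. For every silent path $\theta:[0,1]\to\mathcal M$ and every $\rho>0$, there is a loop $\gamma$ of radius $\rho$ in the plane $\{q(s)\}$ with*
$$\mathcal T_\gamma(\theta(0))=\theta(1).$$

This answers Q1. With $512$ features and rotation prediction, two label coordinates control $509$ feature directions for each input, independently across inputs.

### 3.3 One Label Sequence Defeats OLS-OFU

The loop in Theorem 1 depends on the network. Under global bounds this dependence can be removed.

**Assumption 3 (global regularity).** The derivatives of $H$ and $\phi$ of orders one to three are bounded. For some $\kappa>0$, both $\partial H\,\partial H^\top\succeq\kappa I$ and $\partial\phi\,\partial\phi^\top\succeq\kappa I$ hold everywhere.

For example, $H$ may be a trainable linear map of fixed, linearly independent embeddings of the views, plus a tanh network of any depth whose weights are squashed by tanh. The head may be a rank-$k$ linear map plus tanh units with small $\beta$.

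**Theorem 2 (A universal sequence).** *Fix $q_0,w_1,w_2$, a radius $0<\rho<\min_yq_0[y]$, and a nonnegative increasing function $\omega(T)\to\infty$. Fix step sizes with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. There is a deterministic sequence $(q_t)$, depending on nothing else, with*
$$\|q_t-q_0\|\le\rho,\qquad\sum_t\frac{\|q_{t+1}-q_t\|^2}{\eta_t}\le\rho,\qquad V_T\le\omega(T),$$
*that has the following property. Take any network and data satisfying Assumptions 1–3, with $\beta$ outside the null set of Theorem 1. Take any initial weights and batch sizes. Then, almost surely:*

1. *$e_t\to0$, so the excess SSL loss tends to zero;*
2. *for every $h^*\in\mathcal F$ and $\varepsilon>0$, the set of times at which $q_t=q_0$ and $\|H(\theta_t)-h^*\|<\varepsilon$ has upper density one.*

Some tables in $\mathcal F$ are useless. For a table $h$ indexed by $\mathcal X$, let $\mathcal R(h)$ be the infimum of $\ell(f;q_0)$ over linear classifiers on $h$. For rotation prediction, $\mathcal R(z(q_0))$ is the loss of the best linear probe on the three rotation logits alone.

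**Corollary 1 (Collapse).** *In Theorem 2, take rotation prediction, with a rank-3 linear map $\phi_0$ and tanh units $\varphi_j$. Suppose that $N\ge m+K+1$ and that the points $z(q_0)_x$ affinely span $\mathbb R^3$. Let $\varepsilon>0$.*

*(a) For almost every sufficiently small $\beta$, almost surely, every sequence $f_t$ of linear classifiers on the current features satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell(f_t;q_t)\ge\mathcal R(z(q_0))-\varepsilon.$$

*(b) Suppose also that $q_0$ is uniform, $\rho\le1/(2K)$, $m\ge K+3$, and $4K$ divides $N$. On a nonempty open set of class-conditionals, $\mathcal R(z(q_0))\ge\log K-\varepsilon$. On this set, for all small $\beta$, there is a pretrained model $f_0$ with $\theta_0\in\mathcal M$ whose reweighting by $q_t/q_0$ has loss at most $\varepsilon$ at every time.*

**What does this mean for the regret bound?** The regret bound of [1] is not contradicted, since the comparator deteriorates together with the learner. What fails is Equation 7 of [1]. In case (b) its frozen side stays below $\varepsilon$, while its updated side has limit superior at least $\log K-2\varepsilon$. Knowing $q_t$ and retraining the last layer on unlimited labeled data would not help.

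### 3.4 Linear Heads Are Also Vulnerable

Assumption 2 needs a very wide head. The next result allows any analytic head. Genericity is instead placed on the data and on one temperature parameter.

Let $\Psi=\alpha\Psi_0$ with $\Psi_0$ analytic and $\alpha>0$, and let $z(q)=A\log p_q$. If the whole input distribution could be varied at will, transport would follow the vector fields $(\partial\Psi_0)^+e$ for all $e\in\operatorname{im}A$. Fix an orbit $\mathcal O\subset\Psi_0^{-1}(\operatorname{im}A)$ of these fields. It does not depend on $\alpha$.

**Theorem 3.** *Let $K\ge5$.*

*(a) Label shift is as strong as arbitrary shift. For all but finitely many $\alpha$ and almost all class-conditionals, there is a null subset of $\mathcal O\cap\mathcal M$ outside which any two points of the same connected component are joined by loops of every radius.*

*(b) Take masked prediction with views in $\mathbb R^d$, $d\ge2$, and $N\ge4d+2$. Take $h_\theta(v)=W_2\sigma(W_1v)$ of width at least $2N$, with both layers trained, and a linear head $\alpha V$ of rank $k$. Let $\sigma$ be analytic and not a polynomial, with $\sigma'(0)\sigma''(0)\ne0$. For almost all views, all but finitely many $\alpha$, almost all class-conditionals and almost all $\theta_0\in\mathcal M$, almost every matrix is the first layer of $\mathcal T_\gamma(\theta_0)$ for loops $\gamma$ of every radius.*

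Softplus, GELU and SiLU satisfy the conditions in (b). Theorems 2 and 3 answer Q2.

### 3.5 A Fourth Principle of Algorithm Design

Regret depends on the length $V_T$ of the label path. Feature drift depends on the area it sweeps,
$$\mathcal A_T=\sum_{t<T}\|(q_t-q_0)\wedge(q_{t+1}-q_t)\|,$$
where $\|a\wedge b\|$ is the area of the parallelogram spanned by $a$ and $b$. The next two results need none of Assumptions 1–3.

**Theorem 4 (Area law).** *Let $\theta_0\in\mathcal M$.*

*(a) Suppose $\|q_t-q_0\|\le\rho$, $\eta_t\le c$, and $\varepsilon:=\rho+\mathcal A_T+\sqrt{\mathcal E/\delta}\le c$. With probability at least $1-\delta$, $\max_{t\le T}\|\theta_t-\theta_0\|\le C\varepsilon$. The constants do not depend on $T$.*

*(b) There is a smooth vector field $\Omega$ near $\theta_0$ with the following property. Fix a small $a>0$, and repeat the square loop with sides $\rho w_1,\rho w_2$ a total of $\lfloor a/\rho^2\rfloor$ times. As $\rho\to0$, the swept area tends to $2a$ and the transported weights tend to $\theta_0+a\Omega(\theta_0)+O(a^2)$. Reversing the loop replaces $\Omega$ by $-\Omega$.*

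So the dependence on area is sharp whenever $\Omega(\theta_0)\ne0$, and an ordinary four-season cycle already causes drift. With two classes $\mathcal A_T=0$, so three classes are necessary for Theorem 1. On class-balanced data, both shift patterns in the experiments of [1] move on a line through $q_0$. They have zero area and do not test this mechanism.

To the three design principles of [1] we therefore add a fourth: *tie the weights to a fixed reference*.

**Proposition 2.** *Let $\theta_0\in\mathcal M$ and $\|q_t-q_0\|\le\rho\le c$. Run (1) with constant step $\eta\le c$ and batch size $B$, projecting each iterate onto the ball of radius $C_0\rho$ about $\theta_0$, for a suitable constant $C_0$. Then*
$$\frac1T\sum_{t<T}\mathbb E\big[L_{q_t}(\Psi(\theta_t))-\min L_{q_t}\big]\le C\Big(\rho^4+\frac\eta B+\frac{\rho^2+\rho V_T}{\eta T}\Big).$$

The features now stay within $O(\rho)$ of the pretrained ones forever. A frozen extractor can have excess SSL loss of order $\rho^2$, so for slow shifts and small noise the projection keeps almost all of the self-supervised gain. This answers Q3.

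## 4 Conclusion and Future Work

For unconstrained online feature updates, a small, slow shift and an optimal SSL loss do not protect the features. Their long-run value depends on the path taken by the class proportions, through the area it sweeps.

**Discussion and future work.** Our results concern smooth networks that are overparameterized relative to a finite input space, and plain stochastic gradient steps without weight decay. They do not cover entropy minimization or contrastive losses, and they do not dispute the short-run gains reported in [1]. The loops in Theorems 1–3 may be extremely long, and we give no bound on their length. Bounding it, and measuring $\Omega$ in trained networks, are natural next steps.

## A Further Related Work

**Attacks and schedules.** Test-time poisoning modifies inputs [10, 11], and ordering attacks choose the contents of batches [12]. Cycling the class proportions has been studied as a training protocol [13]. Our sequences only make small changes to sampling probabilities.

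**Geometry of gradient descent.** Li et al. [14] describe the weights reachable under arbitrary time-dependent losses as an orbit, and Marcotte et al. [15] use the same Lie algebra to count conservation laws. Those settings allow one control per network output. We have two to four controls in total. Non-commuting updates also appear in work on batch order [16] and on stored test-time targets [17]. Sampling noise causes a different drift along minimizers [18], which is negligible when $\mathcal E$ is small. That pseudoinverse tracking of a loop need not close up is classical in robotics [19].

**Borrowed techniques.** Theorem 1 adapts Lobry's jet-counting argument [20] to fields that can be perturbed only through the head. Theorem 3(a) draws on the theory of iterated integrals of logarithmic forms [21, 22]. The interpolation step in Theorem 3(b) follows the idea of [23], and Lemma 2 follows [24]. Anchoring to the source model is an established practice [25], and Proposition 2 uses the argument of [26].

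## B Proof of Proposition 1

For a zero-sum vector $w$, define the vector field
$$D_w=\partial_w+(J^+\partial_wz)\cdot\partial_\theta$$
on pairs $(q,\theta)$. Its flow is the transport in direction $w$. We write $\Delta$ for a forward difference in time.

**Lemma 1.** *Let the $q_t$ lie in a compact convex set $Q$, and let $\mathcal K\ni\theta_0$ be a set of weights. On a neighborhood of $Q\times\mathcal K$ of fixed width, suppose that $\Psi$ and $J^+$ are bounded, as are the derivatives of orders one to three of $\Psi$ and of a map $F(q,\theta)$. Let $T^*$ be the first exit time from $\mathcal K$. If $\eta_t\le c$ and $\mathcal E\le\delta$, then with probability at least $1-\delta$, for all $t\le T^*$,*
$$\|e_t\|+\Big\|F(q_t,\theta_t)-F(q_0,\theta_0)-\sum_{i<t}D_{\Delta q_i}F(q_i,\theta_i)\Big\|\le C\sqrt{\mathcal E/\delta}.$$

**Proof.** Let $U(q,\theta)=L_q(\Psi(\theta))-L_q(z(q))$, $g_t=\nabla L_{q_t}(\Psi(\theta_t))$, and $a_t=\eta_t^2/B_t+\|\Delta q_t\|^2/\eta_t$.

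Since $L_q$ is strongly convex on bounded sets, $U$, $\|g\|^2$ and $\|J^\top g\|^2$ are all comparable to $\|e\|^2$. Since $L_q$ is linear in $q$, the envelope theorem gives $\|\partial_qU\|\le C\|e\|$. Taylor's theorem and Young's inequality then give, for $t<T^*$,
$$\mathbb E_tU_{t+1}\le U_t-c\eta_t\|e_t\|^2+Ca_t.$$
So $U_{t\wedge T^*}+C\sum_{i\ge t}a_i$ is a nonnegative supermartingale. Hence $\sup_{t\le T^*}\|e_t\|^2\le C\mathcal E/\delta$ with probability at least $1-\delta/3$. Summing the inequality also gives
$$\mathbb E\sum_{t<T^*}\eta_t\|e_t\|^2\le C\mathcal E.\tag{3}$$

Each step lies in $\operatorname{im}J^\top$, so $\Delta\theta=J^+J\Delta\theta$. Moreover,
$$J\Delta\theta=\Delta e+\partial_{\Delta q}z+O(\|\Delta\theta\|^2+\|\Delta q\|^2).$$
With $G=\partial_\theta F\,J^+$, it follows that
$$\Delta F=D_{\Delta q}F+\Delta(Ge)-(\Delta G)e_{t+1}+O(\|\Delta\theta\|^2+\|\Delta q\|^2).$$
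Expanding $\Delta G$ and inserting (1) yields
$$\Delta F=D_{\Delta q}F+\Delta(Ge)+m_t+r_t,\qquad m_t=\eta_t\,\partial_\theta G[J^\top\zeta_t]\,e_t,$$
where
$$\|r_t\|\le C\big(\eta_t\|e_t\|^2+\eta_t^2\|\zeta_t\|^2+\|\Delta q_t\|^2/\eta_t\big).$$
The terms $\Delta(Ge)$ telescope. The $m_t$ are martingale differences of total variance at most $C\mathcal E$. By (3), $\mathbb E\sum_{t<T^*}\|r_t\|\le C\mathcal E$. Doob's and Markov's inequalities finish the proof. ∎

For Proposition 1, take $F=\theta$ and let $\mathcal K$ be a compact regular neighborhood of the transported path. The transport satisfies
$$\Delta\bar\theta_t=J(\bar\theta_t)^+\partial_{\Delta q_t}z(q_t)+O(\|\Delta q_t\|^2).$$
Lemma 1 therefore gives, for $t\le T^*$,
$$\|\theta_t-\bar\theta_t\|\le C\sqrt{\mathcal E/\delta}+C\sum_{i<t}\|\Delta q_i\|\,\|\theta_i-\bar\theta_i\|.$$
The discrete Grönwall inequality gives the claimed bound, and for $\varepsilon\le c$ this bound rules out an exit. ∎

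Under Assumption 3 we may instead take $\mathcal K=\{\theta:\|\Psi(\theta)\|\le1+\max_q\|z(q)\|\}$. The bound on $e_t$ then rules out an exit. In that case transport always exists, and the constants depend neither on the path nor on the starting point.

## C Proof of Theorem 1

We use four standard facts here and in Appendix E. A set is *thin* if countably many submanifolds of codimension at least two cover it.

- **(F1)** The orbits of a family of smooth vector fields are connected immersed submanifolds whose tangent spaces contain the fields and all their iterated brackets [27]. For analytic fields, the orbits are analytic and the tangent space equals this span [28].
- **(F2)** Let $G(x,\beta)\in\mathbb R^l$ be smooth on an open set, with $l>\dim x$ and $\partial_\beta G$ onto at every zero. Then $G(\cdot,\beta)$ has no zero for almost every $\beta$, because the zero set has dimension less than $\dim\beta$.
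- **(F3)** The zero set of a nonzero analytic function on a connected analytic manifold is covered by countably many connected analytic hypersurfaces.
- **(F4)** Removing a closed thin set does not disconnect a connected manifold. By Sard's theorem, a thin set meets almost every fiber of a submersion in a thin subset of that fiber.

**Lemma 2.** *Sufficiently many units $\varphi_j(h)=\tanh(\langle a_j,h\rangle+b_j)$, with $(a_j,b_j)$ drawn independently from a density, satisfy Assumption 2 almost surely.*

**Proof.** The assumption fails only if some nonzero combination $\Xi$ of derivatives of order at most $2n+3$, at $N$ distinct points, annihilates every unit. Such combinations are parametrized by a finite-dimensional analytic manifold.

For each $\Xi$, the analytic function $(a,b)\mapsto\Xi\tanh(\langle a,\cdot\rangle+b)$ is nonzero. Otherwise, differentiating at $a=0$ would show that $\Xi$ annihilates all polynomials.

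Suppose the surviving $\Xi$ are covered by countably many connected analytic submanifolds. Almost surely, a new unit defines a nonzero analytic function on each of them, so by (F3) the dimension of the cover drops. After finitely many units nothing survives. ∎

**Notation.** Shrink $\rho$ so that the conditions of Assumption 1 hold at $q(s)$ for all $\|s\|<\rho$. We work on the open set where $\|s\|<\rho$, both $\partial H$ and $J$ are onto, and the points $h_v=h_\theta(v)$ are distinct. For $i=1,2$ put
$$\lambda_i=(JJ^\top)^{-1}\partial_{s_i}z,\qquad Y_i=J^\top\lambda_i,\qquad D_i=\partial_{s_i}+Y_i\cdot\partial_\theta.$$
Let $\lambda_{i,v}\in\mathbb R^k$ and $\partial H_v$ denote the blocks for view $v$. Define
$$C_l=\operatorname{ad}_{D_1}^lD_2,\qquad \mathcal W=\operatorname{im}\partial H^\top\cap\ker J.$$
The fields $D_i$ annihilate $\Psi-z$. So for $l\ge1$, $C_l$ has no $s$-component and lies in $\ker J$. Let $\Pi$ be the orthogonal projection onto $\ker J$. Since $\operatorname{im}J^\top\subset\operatorname{im}\partial H^\top$, we have $\mathcal W=\Pi\operatorname{im}\partial H^\top$, of constant dimension $(m-k)N$.

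Fix a base point $(s,\theta,\beta)$ and a view $v$, and put $\mu_i=\partial H_vY_i$. The vectors $\partial\phi(h_v)\mu_i=\partial_{s_i}z_v$ are independent. Therefore there are linear forms $\tau_1,\tau_2$ with $\tau_i(\mu_j)=\mathbf 1\{i=j\}$, and
$$\{\mu_1,\mu_2\}^\perp+\operatorname{im}\partial\phi(h_v)^\top=\mathbb R^m.\tag{4}$$

Both $C_l$ and $D_1^l\lambda_{2,v}$ depend on $\beta$ only through the Taylor coefficients of $\phi$ of order at most $l+1$ at the $N$ feature points. Below, $\delta$ denotes the first variation when a homogeneous polynomial $P$ of degree $l+1$ is added to the expansion at $h_v$, with all other coefficients fixed. Assumption 2 allows this. The variations $\delta J$, $\delta\lambda_i$ and $\delta Y_i$ vanish to order $l$ at the base point.

**Step 1: the multipliers have only isolated zeros along $D_1$.** Suppose $\lambda_{2,v}=0$ at the base point. For $l\ge0$, take $P=\tau_1^l\tau_2\,\xi/l!$ with $\xi\in\mathbb R^k$. We have
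$$\delta\lambda_2=-(JJ^\top)^{-1}\big(\delta J\,Y_2+J\,\delta J^\top\lambda_2\big).$$
The second term vanishes to order $l+1$, because $\delta J$ has only a $v$-block and $\lambda_{2,v}=0$. The operator $D_1^l$ involves derivatives of $Y_1$ of order less than $l$, so its own variation contributes nothing. Hence
$$\delta(D_1^l\lambda_{2,v})=-[(JJ^\top)^{-1}]_{vv}\,\partial_{\mu_1}^l\partial_{\mu_2}P=-[(JJ^\top)^{-1}]_{vv}\,\xi.$$
This diagonal block is positive definite. So at every zero of the map $(D_1^l\lambda_{2,v})_{l=0}^{n+2}$, its derivative in the Taylor coefficients is block triangular with surjective diagonal blocks.

By (F2), for almost every $\beta$ this map has no zero $(s,\theta)$, for any $v$. Thus each $\lambda_{2,v}$ has only isolated zeros along every trajectory of $D_1$.

**Step 2: elsewhere, the span of the brackets contains $\mathcal W$.** Suppose all $\lambda_{2,v}\ne0$ at the base point. For $l\ge1$ and $\chi\perp\mu_1,\mu_2$, take
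$$P=\frac{\tau_1^l}{l!}\,\langle\chi,\cdot\rangle\,\frac{\lambda_{2,v}}{\|\lambda_{2,v}\|^2}.$$
Every term of $C_l$ contains $l$ derivatives in total. Only those terms in which all of them fall on the varied field contribute to $\delta C_l$. So
$$\delta C_l=D_1^l\,\delta Y_2-D_1^{l-1}D_2\,\delta Y_1.$$
Insert $\delta Y_i=\delta J^\top\lambda_i+J^\top\delta\lambda_i$. The matrix $J$ is unchanged at the base point, so $\delta C_l=\Pi\,\delta C_l$, and $\Pi$ removes the terms $J^\top\delta\lambda_i$. This leaves
$$\delta C_l=\Pi\,\partial H_v^\top\nabla\Big(\partial_{\mu_1}^l\langle\lambda_{2,v},P\rangle-\partial_{\mu_1}^{l-1}\partial_{\mu_2}\langle\lambda_{1,v},P\rangle\Big)=\Pi\,\partial H_v^\top\chi,$$
where we used $\partial_{\mu_2}P=0$. Since $\Pi\,\partial H_v^\top\partial\phi(h_v)^\top=0$, equation (4) shows that these variations span $\mathcal W$ as $v$ and $\chi$ vary.

Now consider the map $(\langle\nu,C_l\rangle)_{l=1}^{2n+2}$, on the open set where all $\lambda_{2,v}\ne0$ and the unit vector $\nu$ is not orthogonal to $\mathcal W$. Its derivative in the Taylor coefficients is again triangular and onto. The variables $(s,\theta,\nu)$ have dimension $2n+1$. By (F2), the map has no zero for almost every $\beta$. Equivalently, $\mathcal W\subset\operatorname{span}_lC_l$ wherever all $\lambda_{2,v}\ne0$.

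**Step 3: silent paths stay in one orbit.** Fix $\beta$ outside both null sets. Consider any orbit of $D_1,D_2$, within the set where $\|s\|<\rho$ and $\partial H,J$ are onto, on which $\Psi=z(q(s))$. The points $h_v$ are distinct on it, by Assumption 1.

By Step 2 and (F1), its tangent space contains $\{0\}\times\mathcal W$ wherever all $\lambda_{2,v}\ne0$. By Step 1 and continuity along $D_1$, the same holds at every point of the orbit.

A silent path solves an equation $\dot\theta=\Pi_{\mathcal W(\theta)}\,b(u)$, where $b$ is its own velocity. This time-dependent field is tangent to all the orbits just considered. By uniqueness of solutions, $(0,\theta(u))$ lies in a single orbit for $u$ near any given time, and hence for all $u\in[0,1]$.

So finitely many flows of $\pm D_1,\pm D_2$ lead from $(0,\theta(0))$ to $(0,\theta(1))$. Their projection to the $s$-plane is the required loop. ∎

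## D Proofs of Theorem 2 and Corollary 1

### D.1 Theorem 2

**The sequence.** List the loops of radius $\rho$ whose vertices have rational $s$-coordinates as $\gamma_1,\gamma_2,\dots$, with each loop appearing infinitely often. Let $\Lambda_j$ be the length of $\gamma_j$, and set $\varepsilon_j=\rho\,e^{-j(1+\Lambda_j)}$. Stage $j$ has four parts.

1. Rest at $q_0$ until a time $t_j$ with $\sum_{t\ge t_j}\eta_t^2\le\varepsilon_j$ and $\omega(t_j)\ge2\sum_{i\le j}\Lambda_i$. Keep resting until a time $t_j'$ with
$$\sum_{t_j\le t<t_j'}\eta_t\ge\varepsilon_j^{-2}\Big(1+\sum_{t<t_j}\eta_t\Big).$$
2. Traverse $\gamma_j$ so slowly that $\sum\|\Delta q_t\|^2/\eta_t\le\varepsilon_j/2$.
3. Hold at $q_0$ for $j$ times the total time elapsed so far.
4. Traverse $\gamma_j$ backwards, under the same condition as in part 2.

Every part is finite because $\sum\eta_t=\infty$. The three stated bounds on $(q_t)$ follow directly.

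**Settling.** Fix a network, data and initial weights. By Assumption 3, $U(q_0,\cdot)$ has bounded gradient and Hessian, and each step has length at most $C\eta_t$. So $U_{t_j}\le C(1+\sum_{t<t_j}\eta_t)$, and during a rest
$$\mathbb E_tU_{t+1}\le U_t-\kappa^2\eta_t\|g_t\|^2+C\eta_t^2.$$
Summing gives a deterministic time $t_j^*\in[t_j,t_j')$ with $\mathbb E\|g_{t_j^*}\|^2\le C\varepsilon_j^2$.

Since $L_{q_0}$ is convex with a nondegenerate minimum, $\|e\|\le C\|g\|$ whenever $\|g\|$ is small. So for large $j$, $\|e_{t_j^*}\|^2\le C\varepsilon_j$ with probability at least $1-C\varepsilon_j$.

**Tracking.** On that event, apply the global form of Proposition 1 from $t_j^*$ to $t_{j+1}^*$, with $\mathcal E\le C\varepsilon_j$ and $\delta=\sqrt{\varepsilon_j}$. For large $j$ the error is at most
$$Ce^{2C\Lambda_j}\varepsilon_j^{1/4}\le Ce^{-j/4}.$$
By the Borel–Cantelli lemma, almost surely this bound holds for all large $j$. In particular $e_t\to0$, which is the first claim.

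Transport along $\gamma_j$ and back is the identity. So $\theta_{t_j^*}$ is a Cauchy sequence, with a random limit $\theta_\infty\in\mathcal M$. For each listed loop $\gamma$, along the stages with $\gamma_j=\gamma$, the weights converge to $\mathcal T_\gamma(\theta_\infty)$ uniformly over part 3.

**Density.** Lifting straight segments by the bounded field $\partial\phi^+$ retracts $\mathbb R^m$ continuously onto each level set of $\phi$. So $\mathcal F$ is a connected manifold.

Join $H(\theta_\infty)$ to $h^*$ by a smooth path in $\mathcal F$. Its lift by the bounded field $\partial H^+$ is a silent path. Theorem 1 holds at every starting point, so some loop of radius $\rho$ takes $\theta_\infty$ to weights with table $h^*$. By continuity in the vertices, some listed loop takes it to within $\varepsilon/2$ of $h^*$.

That loop recurs infinitely often. At the end of part 3 of stage $j$, the hold has occupied a fraction at least $j/(j+1)$ of all time. This proves the second claim. ∎

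### D.2 Corollary 1

Call a table *full* if the constant function and its coordinates are linearly independent on $\mathcal X$. Fix one class logit at zero. All pairs $(x,y)$ have positive probability, so near a full table the loss is coercive in the classifier, locally uniformly. Hence $\mathcal R$ is continuous at full tables, jointly with the data distribution.

**(a)** Let $f$ be the optimal linear probe on $z(q_0)$. Consider the $K$ residual vectors
$$\big(q_0[y]p_y(x)-p_{q_0}(x)f(x)_y\big)_{x\in\mathcal X}.$$
Their orthogonal complement has dimension at least $N-K\ge m+1$. By optimality of $f$, it contains the constant function and the three coordinates of $z(q_0)$. Extend these four vectors by $m-3$ further independent vectors from the complement.

Use the new vectors as the coordinates along $\ker\phi_0$ of a table $h^*$ with $\phi_0(h_x^*)=z(q_0)_x$. Then $h^*$ is full. The probe $f$ is a stationary point of the convex loss over linear classifiers on $h^*$, so $\mathcal R(h^*)=\mathcal R(z(q_0))$.

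Thus $\mathcal R>\mathcal R(z(q_0))-\varepsilon$ on an open neighborhood of $h^*$. By the implicit function theorem, this neighborhood meets $\mathcal F$ for all small $\beta$. Apply Theorem 2, and use that losses are nonnegative.

**(b)** Assign equally many rotation orbits to each class. Give all orbits equal mass, divided in the ratio $2:1:1:1$. At each point let the assigned class have posterior $1-\varepsilon'$, with the remainder divided equally.

Then $z(q_0)_x$ depends only on the position of $x$ in its orbit. It is independent of the class and takes four affinely independent values. So $\mathcal R(z(q_0))=\log K$.

Since $m-3\ge K$, an SSL-optimal table can store the indicator of the assigned class along $\ker\phi_0$. For small $\varepsilon'$, some linear classifier on this table has loss less than $\varepsilon/5$.

These properties persist, with $\mathcal R(z(q_0))\ge\log K-\varepsilon$, under small changes of the data and of $\beta$. The map $H$ is onto, by lifting segments, so some $\theta_0\in\mathcal M$ realizes the good table.

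Finally, the entries of $q_t/q_0$ lie in $[1/2,3/2]$. Reweighting multiplies each pointwise loss by at most $3$, since $\log(1+3u)\le3\log(1+u)$. Changing the marginal multiplies the mean by at most $3/2$. The resulting loss is below $\varepsilon$. ∎

## E Proof of Theorem 3

Controllability at a generic point is not enough, because an exceptional hypersurface could act as a wall. The next lemma removes such walls.

**Lemma 3.** *Let $\mathcal O$ and $\mathcal P$ be connected analytic manifolds. Let $\mathcal B\subsetneq\mathcal O\times\mathcal P$ be the common zero set of a family of analytic functions. Suppose $\mathcal B$ contains no product $S\times\mathcal P$ with $S$ a hypersurface of $\mathcal O$. Then*
$$\{(\theta,\mathbf a,\mathbf a'):(\theta,\mathbf a)\in\mathcal B,\ (\theta,\mathbf a')\in\mathcal B\}$$
*is thin.*

**Proof.** By (F3), cover $\mathcal B$ by connected analytic hypersurfaces $S_i$. The projection $S_i\to\mathcal O$ has rank at least $\dim\mathcal O-1$, so its image contains a hypersurface. By hypothesis, some defining function, evaluated at $(\theta,\mathbf a')$, is then nonzero on $S_i\times\mathcal P$. Apply (F3) again. ∎

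### E.1 Part (a)

Let $Y_x=(\partial\Psi_0)^+A\mathbf 1_x$ for $x\in\mathcal X$. Each $JY_x$ is constant. By (F1), the brackets of the $Y_x$ of length at least two therefore span the *vertical space* $T_\theta\mathcal O\cap\ker J$.

For $a,b\in\mathbb R^{\mathcal X}$ put $\ell_x(s)=1+a_xs_1+b_xs_2$, $u_x=\log\ell_x$, and
$$D_i=\partial_{s_i}+\alpha^{-1}\sum_x(\partial_{s_i}u_x)Y_x.$$
For $a=p_{w_1}/p_{q_0}$ and $b=p_{w_2}/p_{q_0}$, these are the transport fields of the plane $\{q(s)\}$.

Call $(\theta,a,b)$ *good* if the brackets of $D_1,D_2$ of length at least two span the vertical space at $(0,\theta)$. The bad set $\mathcal B\subset\mathcal O\times\mathcal P$, where $\mathcal P=\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X}$, is a common zero set of analytic minors.

**Step 1: a good point exists for all but finitely many $\alpha$.** Choose $a,b$ so that any two of the lines $\ell_x=0$ meet in exactly one point and no three meet.

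Replace $Y_x/\alpha$ by generators $\mathsf y_x$ of a free Lie algebra. The values at $s=0$ of the brackets of $D_1,D_2$ of length at least two span a subalgebra $\mathfrak h$. Let $\mathfrak n$ be the span of the brackets of the $\mathsf y_x$ of length at least two, modulo those of length greater than $l$. We claim that $\mathfrak h$ maps onto $\mathfrak n$, for every $l$.

Since $\mathfrak n$ is nilpotent, it suffices to prove surjectivity onto $\mathfrak n/[\mathfrak n,\mathfrak n]$. On this quotient the operators $T_x=\operatorname{ad}\mathsf y_x$ commute and are nilpotent, and $\operatorname{ad}D_i=e^{-u\cdot T}\partial_{s_i}e^{u\cdot T}$. So the image of $\mathfrak h$ contains all Taylor coefficients at $0$ of
$$e^{u\cdot T}[D_1,D_2]=\sum_{x<x'}\frac{a_xb_{x'}-a_{x'}b_x}{\ell_x\ell_{x'}}\,e^{u\cdot T}[\mathsf y_x,\mathsf y_{x'}].$$
Suppose a linear functional $\mu$ annihilates this image. Then the polynomials $P_{xx'}(u)=\mu(e^{u\cdot T}[\mathsf y_x,\mathsf y_{x'}])$ satisfy
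$$\sum_{x<x'}\frac{a_xb_{x'}-a_{x'}b_x}{\ell_x(s)\ell_{x'}(s)}P_{xx'}(u(s))=0.\tag{5}$$

Continue (5) analytically in $\mathbb C^2$. A small circuit around the line $\ell_x=0$ adds $2\pi\mathrm i$ to $u_x$ and changes nothing else. So (5) holds with $u(s)$ replaced by any point of $u(s)+2\pi\mathrm i\,\mathbb Z^{\mathcal X}$. Being polynomial in $u$, it holds with $u(s)$ replaced by any fixed vector.

Now multiply by $\ell_x\ell_{x'}$ and evaluate where these two lines meet. Only one term survives, so $P_{xx'}\equiv0$. Thus $\mu$ annihilates every monomial in the $T$'s applied to any $[\mathsf y_x,\mathsf y_{x'}]$. These elements span the quotient, so $\mu=0$ and the claim follows.

Fix $\theta\in\mathcal O$, and choose brackets $B_i$ of lengths $l_i\le l$ whose values form a basis of the vertical space. By the claim, $\mathfrak h$ contains each $B_i$ plus terms of length greater than $l$. Substitute $\mathsf y_x=Y_x/\alpha$ and multiply by $\alpha^{l_i}$. The resulting vectors are polynomials in $1/\alpha$ with constant terms $B_i(\theta)$. Their determinant vanishes for only finitely many $\alpha$. Fix any other $\alpha$. Then $\mathcal B$ is proper and has empty interior.

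**Step 2: there is no common wall.** Moving the origin to $(s_1,0)$ replaces $(a,b)$ by $(a,b)/(1+as_1)$, coordinatewise. By (F1), the bracket rank is constant along $D_1$. So $\mathcal B$ is invariant under the local flow of a field on $\mathcal O\times\mathcal P$ whose $\mathcal O$-component is $\alpha^{-1}\sum_xa_xY_x$.

Suppose $S\times\mathcal P\subset\mathcal B$ for a hypersurface $S$. The $Y_x$ and their brackets span $T\mathcal O$, so some $Y_x$ is transverse to $S$ somewhere. The flow then sweeps out an open subset of $\mathcal B$, a contradiction.

**Step 3: use two planes.** Since $K\ge5$, there are four independent label directions. They give two pairs $(a,b)$ and $(a',b')$. By Lemma 3 and (F4), for almost every $(z(q_0),a,b,a',b')$, the points of $\mathcal O\cap\mathcal M$ that are bad for both pairs form a closed thin set.

Because $A\mathbf 1=0$, adding constants to $a$ or $b$ only reparametrizes the surface $Au(s)$, and so does not affect goodness. The map from class-conditionals to $z(q_0)\in\operatorname{im}A$ and the four vectors modulo constants is a submersion. So the conclusion holds for almost all class-conditionals.

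By (F1), at a point that is good for either pair, loops of radius $\rho$ reach a neighborhood in $\mathcal O\cap\mathcal M$. Reachability by such loops is an equivalence relation. By (F4), each component stays connected when the thin set is removed, so what remains of it lies in one class. ∎

### E.2 Part (b)

Let $\mathbf w_j$ be the $j$th row of $W_1$. Let $\mathbf o_j\in\mathbb R^k$ give, in orthonormal coordinates, the component of the $j$th column of $W_2$ in the row space of $V$. The other components neither move nor affect $\Psi$, so we discard them.

For masked prediction $A$ is onto. So on the regular set the fields $Y_x$ span the same distribution as
$$X_{v,r}=\nabla\sum_j\mathbf o_j[r]\,\sigma(\langle\mathbf w_j,v\rangle).$$

**Step 1: a bracket computation.** Fix $r$ and a unit vector $\mathbf e$. Differentiate $X_{v,r}$ once and twice at $v=0$ in the direction $\mathbf e$. Up to nonzero constants, this gives two fields $F_1,F_2$ that act identically on every neuron. In the coordinates $\xi=\langle\mathbf w_j,\mathbf e\rangle+\mathbf o_j[r]$ and $\chi=\langle\mathbf w_j,\mathbf e\rangle-\mathbf o_j[r]$, they are
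$$F_1=\xi\partial_\xi-\chi\partial_\chi,$$
$$F_2=\xi^2\partial_\chi+(3\xi^2\partial_\xi-2\xi\chi\partial_\chi)+(2\xi\chi\partial_\xi-3\chi^2\partial_\chi)-\chi^2\partial_\xi.$$
The four summands of $F_2$ are eigenvectors of $\operatorname{ad}F_1$, with eigenvalues $3,1,-1,-3$. So each belongs to the Lie algebra generated by $F_1,F_2$. Also,
$$[3\xi^2\partial_\xi-2\xi\chi\partial_\chi,\ \xi^l\partial_\chi]=(3l+2)\,\xi^{l+1}\partial_\chi.$$
By induction and symmetry, the algebra contains $\sum_j\xi_j^l\partial_{\chi_j}$ and $\sum_j\chi_j^l\partial_{\xi_j}$ for all $l\ge2$.

Suppose the $\mathbf w_j$ are distinct and nonzero. Since $d\ge2$, this fails only on a thin set. For generic $\mathbf e$, the $\xi_j$ are then distinct and nonzero, and so are the $\chi_j$. By Vandermonde's determinant, the fields above span all $\partial_{\xi_j}$ and $\partial_{\chi_j}$. Using every $r$ and a generic basis $\mathbf e_1,\dots,\mathbf e_d$, they span the whole tangent space.

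**Step 2: finitely many views suffice.** Let $\mathcal P$ be the space of $(2d+1)$-tuples of views. Let $\mathcal B$ be the set of weights and tuples at which the fields $X_{v,r}$ and their brackets fail to span.

This set is proper. Indeed, for the views $0,\pm\varepsilon\mathbf e_i$, difference quotients of the $X_{v,r}$ converge smoothly to the fields of Step 1 as $\varepsilon\to0$.

By (F1), $\mathcal B$ is invariant under the flows of the $X_{v,r}$ for $v$ in the tuple. Suppose it contained $S\times\mathcal P$. As $\mathcal B$ has empty interior, $X_{v,r}$ would be tangent to $S$ for every $v\in\mathbb R^d$. So would $F_1$, $F_2$ and their brackets, contradicting Step 1.

Since $N\ge2(2d+1)$, Lemma 3 and (F4) apply. For almost all views, the brackets span outside a closed thin set $Z_1$ of weights.

**Step 3: conclusion.** Let $Z_2$ be the closed set where the matrix $(\sigma(\langle\mathbf w_j,v\rangle))_{j,v}$ has rank less than $N$.

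For almost all views, its $N\times N$ minors are nonzero functions of the weights. By analyticity it suffices to check this for views $t_i\mathbf e$ with distinct $t_i>0$. There the functions $\sigma(t_i\,\cdot)$ are linearly independent, because $\sigma$ has infinitely many nonzero Taylor coefficients. Two disjoint groups of $N$ neurons give two such minors in disjoint variables, so $Z_2$ is thin.

The complement of $Z_1\cup Z_2$ is regular and connected, and the brackets span there. So it lies in one open orbit $\mathcal O$. For almost all class-conditionals, $Z_1\cup Z_2$ meets $\mathcal M$ in a thin set.

Since $\Psi$ is linear in the $\mathbf o_j$, the set $\mathcal M\setminus Z_2$ is an affine bundle over the connected, full-measure set of matrices $W_1$ giving rank $N$. Hence $\mathcal M\setminus(Z_1\cup Z_2)$ is connected. By part (a), all points of $\mathcal M$ outside a null set are joined by loops of every radius. By Fubini's theorem, their first layers include almost every matrix. ∎

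## F Proofs of Theorem 4 and Proposition 2

**Theorem 4(a).** Let $F(q,\theta)$ be the transport of $\theta$ along the segment from $q$ to $q_0$. It is smooth near $(q_0,\theta_0)$, and $\|F(q,\theta)-\theta\|\le C\|q-q_0\|$.

The map $F$ is constant under transport along any line through $q_0$. So $D_wF=0$ when $w$ is parallel to $q-q_0$, and $D_wF=0$ for all $w$ when $q=q_0$. Let $w_\perp$ be the component of $w$ orthogonal to $q-q_0$. Then
$$\|D_wF\|=\|D_{w_\perp}F\|\le C\|q-q_0\|\,\|w_\perp\|=C\|(q-q_0)\wedge w\|.$$
Lemma 1, applied on a small ball about $\theta_0$, gives $\|\theta_t-\theta_0\|\le C\varepsilon$ up to the exit time. For $\varepsilon\le c$ there is no exit.

**Theorem 4(b).** Let $\Omega(\theta)=[D_{w_1},D_{w_2}](q_0,\theta)$. By the commutator formula for flows, one square maps $\theta$ to $\theta+\rho^2\Omega(\theta)+O(\rho^3)$, uniformly near $\theta_0$. It adds $2\rho^2$ to the swept area. Repeating the square is therefore a convergent Euler scheme for the flow of $\Omega$ up to time $a$. The reversed square gives the inverse map. ∎

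**Proposition 2.** Let $\bar\theta(q)$ be the transport of $\theta_0$ along the segment from $q_0$ to $q$. It is Lipschitz near $q_0$, and we let $C_0$ be its Lipschitz constant. Then $\bar\theta_t=\bar\theta(q_t)$ lies in the ball and $\Psi(\bar\theta_t)=z(q_t)$.

It follows that $J(\theta_t-\bar\theta_t)=e_t+O(\rho^2)$. By convexity of $L_{q_t}$ and the bound $\|g_t\|^2\le CU_t$,
$$\langle J^\top g_t,\theta_t-\bar\theta_t\rangle\ge U_t-C\rho^2\sqrt{U_t}\ge U_t/2-C\rho^4.$$
Projection does not increase the distance to $\bar\theta_t$. Replacing $\bar\theta_t$ by $\bar\theta_{t+1}$ changes the squared distance by at most $C\rho\|\Delta q_t\|$. So for $\eta\le c$,
$$\mathbb E_t\|\theta_{t+1}-\bar\theta_{t+1}\|^2\le\|\theta_t-\bar\theta_t\|^2-\frac\eta2U_t+C\Big(\eta\rho^4+\frac{\eta^2}B+\rho\|\Delta q_t\|\Big).$$
Sum over $t<T$ and divide by $\eta T/2$. ∎
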